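# A short proof of the error bound for smoothed Cholesky factors of normal longitudinal data

Claude

*Autonomous unpublished manuscript*

SUMMARY

Wu & Pourahmadi (2003) estimate an $m\times m$ covariance matrix from $n>m$ normal observations by smoothing the subdiagonals of its Cholesky factor with local polynomials of degree $p$. Under smoothness and eigenvalue conditions, and with $m^{2p+2}/n\to\infty$, their theorem gives a mean squared error of order $(nm)^{-(2p+2)/(2p+3)}$ for each smoothed coefficient. We give a short, self-contained proof. One inequality, obtained by averaging Lagrange's interpolation formula, controls both bias and variance, so that no kernel moment matrix, equivalent kernel or limit theorem is needed. The bound holds at all times $t$ with $t/n$ bounded away from one, including boundary points if the kernel is two-sided. This proviso on $t$ is absent from the original statement, and we show that it is necessary. For kernels that are not continuous almost everywhere, the constant in the bandwidth is allowed to vary between one and two.

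*Some key words*: Cholesky decomposition; Covariance estimation; Lagrange interpolation; Local polynomial regression; Longitudinal study; Partial regression.

## 1. INTRODUCTION

A covariance matrix is determined by the coefficients and residual variances obtained when each variable is regressed on the earlier ones (Pourahmadi, 1999). Wu & Pourahmadi (2003) estimate these coefficients by least squares and then smooth those with a common lag over time. Their Theorem 1 gives the order of the best bandwidth and of the resulting mean squared error. Its proof rests on two estimates. The first, that the squared smoothing weights sum to $O(h^{-1})$ for bandwidth $h$, is imported from formula (A.4) of Fan & Zhang (2000). The second, that the raw coefficients have variance $O(n^{-1})$, is inferred from the law of large numbers for a fixed number of regressors. That inference is incomplete, since an expectation is required and the number of regressors grows.

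We know of no later proof of the theorem itself, but there are standard ways of bounding the weights. Fan & Gijbels (1996, Ch. 3) replace the matrix of local design moments by its limit and invert it to obtain an equivalent kernel. Tsybakov (2009, § 1.6) shows by Riemann sums that this matrix has a positive-definite limit, deduces a bound on its least eigenvalue, and then bounds the maximum and the absolute sum of the weights. Both routes ask more of the kernel than Wu & Pourahmadi do. Closest in spirit to our argument are Lemmas 3.9 and 3.10 of Chatterjee et al. (2024), on unweighted fits over an interval. They quote a bound on the diagonal of the projection matrix and deduce that the values of a polynomial are controlled by its root mean square.

We go in the opposite direction, and prove the polynomial inequality directly. The idea is to divide the points of the smoothing window into disjoint groups of $p+1$ well-separated points. Each group determines the polynomial by interpolation, and averaging over the groups gives the factor $h^{-1}$. This replaces all the matrix analysis, and works in the same way at interior and boundary points. Interpolation is a classical tool for bounding a polynomial by its values on a finite set; see Yomdin (2009) and Brudnyi & Yomdin (2013). For the raw coefficients we use the partial regression identity of Frisch & Waugh (1933). The resulting variance formula is also classical, being a consequence of the mean of the inverse Wishart distribution (Anderson, 2003). We prove both of these facts rather than quote them.

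The estimators are defined in § 2, and § 3 contains the whole proof. Section 4, which the proof does not use, shows that the bandwidth is optimal in a worst-case sense and gives counterexamples that explain the provisos in the theorem.

## 2. RAW AND SMOOTHED ESTIMATORS

We adopt the sampling model of Wu & Pourahmadi (2003, § 2·2): a vector $(y_1,\ldots,y_m)'\sim N(0,\Sigma)$ is observed on each of $n>m$ independent subjects. Let $Y_l\in R^n$ hold the measurements at time $l$, and put $X_l=(Y_1,\ldots,Y_{l-1})$. Then

$$
Y_l=X_l\phi_l+\varepsilon_l,\qquad \varepsilon_l\sim N(0,\sigma_l^2I_n),
\tag{1}
$$

where $\phi_l=(\phi_{l1},\ldots,\phi_{l,l-1})'$ and $\varepsilon_l$ is independent of $X_l$. In matrix terms, $T\Sigma T'=D=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_m^2)$, where $T$ is unit lower triangular with entries $-\phi_{lk}$ below the diagonal. The raw estimator is $\hat\phi_l=(X_l'X_l)^{-1}X_l'Y_l$.

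Consider a lag $j\geqslant1$ and a time $t$ with $j<t\leqslant m$. For a kernel $K$ and bandwidth $h$, write $K_l=K\{(l-t)/h\}$. Given data $u=(u_l)$, let $P_u$ be the polynomial $P$ of degree at most $p$ that minimises

$$
\sum_{l=j+1}^m K_l\{u_l-P(l)\}^2.
\tag{2}
$$

The smoothed estimator is $\bar\phi_{t,t-j}=P_u(t)$ for the data $u_l=\hat\phi_{l,l-j}$. Wu & Pourahmadi smooth lags up to $m^{1/3}$; we allow any $j\leqslant m/2$.

## 3. ASYMPTOTIC RESULTS

### 3·1. *Preamble*

The following are the conditions of Wu & Pourahmadi (2003, § 6), with the constants named. The constants do not depend on $n$, $m$ or $j$; for $M$ this is implicit in their bias formula (24). We omit their smoothness assumption on the innovation variances, which is not needed.

*Condition* 1. We have $\phi_{l,l-j}=f_{j,m}(l/m)$, where $f_{j,m}$ has $p+1$ continuous derivatives on $[0,1]$ and $|f_{j,m}^{(p+1)}|\leqslant M$.

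*Condition* 2. The function $K$ is a probability density that is at most $K_0$ and vanishes outside $[-L,L]$.

*Condition* 3. The subjects are independent and have a common distribution.

*Condition* 4. For every $l$, the least eigenvalue of $\Omega_l=\mathrm{cov}\{(y_1,\ldots,y_l)'\}$ exceeds $\lambda_0>0$.

*Condition* 5. For every $l$, $\sigma_l\leqslant\sigma_0$.

Put $H=m(nm)^{-1/(2p+3)}$ and suppose that $H^{2p+3}=m^{2p+2}/n\to\infty$. Bandwidths of order $H$ then satisfy $h\to\infty$ and $h/m\to0$, which we assume throughout. Sums over $l$ run over the window $W=\{l:j<l\leqslant m,\ |l-t|\leqslant Lh\}$, which has at most $2Lh+1$ points.

The original statement does not specify the range of $t$, and it is false if every $t$ is allowed; see § 4·2. Fix $\delta>0$, and call $t$ *admissible* if $t\leqslant(1-\delta)n$. In the special case where $K$ has all its mass on one side of the origin, we also require the corresponding half-window, $[t-Lh,t]$ or $[t,t+Lh]$, to lie in $[j+1,m]$. Since $n>m$, the interior times $j+\delta m\leqslant t\leqslant(1-\delta)m$ are eventually admissible for every kernel. All times are admissible if $K$ is two-sided and $m\leqslant(1-\delta)n$.

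### 3·2. *The raw errors*

Write $e_l=\hat\phi_{l,l-j}-\phi_{l,l-j}$, and let $R$ be the residual from projecting $Y_{l-j}$ on the other $l-2$ columns of $X_l$. The least-squares residual $\varepsilon_l-X_l(\hat\phi_l-\phi_l)$ is orthogonal to $R$, so that

$$
e_l=R'\varepsilon_l/\|R\|^2.
\tag{3}
$$

Given those other columns, $Y_{l-j}$ is normal with mean in their span and covariance $\tau^2I_n$. Here $\tau^2$ is a population residual variance, so it equals $v'\Omega_{l-1}v$ for a vector with $v_{l-j}=1$, and $\tau^2\geqslant\lambda_0$. Hence $\|R\|^2\sim\tau^2\chi^2_{n-l+2}$. Since $\varepsilon_l$ is independent of $X_l$ and $E(1/\chi_d^2)=1/(d-2)$ for $d>2$,

$$
E(e_l\mid X_l)=0,\qquad E(e_l^2)=\sigma_l^2E(\|R\|^{-2})=\frac{\sigma_l^2}{\tau^2(n-l)}\leqslant\frac{\sigma_0^2}{\lambda_0(n-l)}.
\tag{4}
$$

For $k<l$, $e_k$ is a function of $X_l$. For admissible $t$ and $l\in W$, eventually $n-l\geqslant\delta n-Lh\geqslant\delta n/2$. Thus, uniformly on $W$,

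$$
E(e_l)=0,\qquad E(e_ke_l)=0\quad(k\neq l),\qquad E(e_l^2)=O(n^{-1}).
\tag{5}
$$

### 3·3. *The smoothing weights*

We first check that the kernel gives weight to enough points: for some $a>0$ depending only on $K$, eventually

$$
K_l\geqslant a\ \text{ for at least } ah \text{ indices } l\in W.
\tag{6}
$$

Eventually $m-j-1\geqslant2Lh$, so for admissible $t$ some half-window on which $K$ has mass lies in $[j+1,m]$. By reflection, suppose it is the right half. Choose $\kappa>0$ and a set $G\subset[\kappa,L]$ of Lebesgue measure $g>0$ on which $K\geqslant\kappa$. Let $N(h)$ count the integers $k$ with $k/h\in G$. It suffices to have $N(h)\geqslant gh/3$.

If $K$ is continuous almost everywhere, $G$ can be taken to be an interval. Then $N(h)\geqslant gh-1$, and every large $h$ will do. For any other kernel, the substitution $x=k/h$ gives

$$
\int_H^{2H}N(h)\,\frac{dh}{h}=\int_G\#\{k:Hx\leqslant k\leqslant2Hx\}\,\frac{dx}{x}\geqslant g(H-1/\kappa).
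$$

As $\log2<1$, for large $H$ some $h\in[H,2H]$ has $N(h)\geqslant g(H-1/\kappa)\geqslant gh/3$, and we use that bandwidth.

We now come to the main step. Put $q=\lfloor ah/(p+1)\rfloor$, which is eventually positive and of exact order $h$. Take indices $l_1<\cdots<l_{(p+1)q}$ as in (6), and divide them into the disjoint groups

$$
S_i=\{l_i,l_{i+q},\ldots,l_{i+pq}\}\qquad(i=1,\ldots,q).
$$

The points of a group are at least $q$ apart and within $Lh$ of $t$. For any polynomial $P$ of degree at most $p$, Lagrange's formula therefore gives

$$
|P(t)|=\Bigl|\sum_{l\in S_i}P(l)\prod_{k\in S_i,\,k\neq l}\frac{t-k}{l-k}\Bigr|\leqslant\Bigl(\frac{Lh}{q}\Bigr)^p\sum_{l\in S_i}|P(l)|.
$$

Squaring, applying the Cauchy–Schwarz inequality and averaging over $i$, we obtain

$$
P(t)^2\leqslant B\sum_lK_lP(l)^2,\qquad B=\frac{p+1}{aq}\Bigl(\frac{Lh}{q}\Bigr)^{2p}=O(h^{-1}).
\tag{7}
$$

At least $p+1$ of the $K_l$ are positive, so the minimiser $P_u$ of (2) is unique. It is the orthogonal projection of $u$ on the polynomials, with weights $K_l$. Consequently $P_u(t)=\sum_lw_lu_l$ for nonrandom $w_l$, polynomials of degree at most $p$ are fitted exactly, and $\sum_lK_lP_u(l)^2\leqslant\sum_lK_lu_l^2$. Taking $u=w$ and $P=P_w$ in (7) gives $(\sum_lw_l^2)^2\leqslant BK_0\sum_lw_l^2$. Therefore

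$$
\sum_lw_l^2\leqslant BK_0\leqslant A/h,
\tag{8}
$$

where $A$ depends only on $K$ and $p$.

### 3·4. *The mean squared error*

Let $Q$ be the Taylor polynomial of degree $p$ of $x\mapsto f_{j,m}(x/m)$ at $t$, and put $r_l=\phi_{l,l-j}-Q(l)$. On $W$ we have $|r_l|\leqslant M(Lh/m)^{p+1}$. Since $Q$ is fitted exactly and $Q(t)=\phi_{t,t-j}$, the estimation error is $\sum_lw_l(r_l+e_l)$. By (5), the Cauchy–Schwarz inequality and (8),

$$
\begin{aligned}
E(\bar\phi_{t,t-j}-\phi_{t,t-j})^2&=\Bigl(\sum_lw_lr_l\Bigr)^2+\sum_lw_l^2E(e_l^2)\\
&\leqslant\frac Ah\Bigl\{\sum_lr_l^2+\max_{l\in W}E(e_l^2)\Bigr\}=O\{(h/m)^{2p+2}+(nh)^{-1}\}.
\end{aligned}
\tag{9}
$$

For $h=CH$, the last expression in braces equals $(C^{2p+2}+C^{-1})(nm)^{-(2p+2)/(2p+3)}$. Its order is smallest exactly when $C$ stays away from zero and infinity. This is the sense in which Wu & Pourahmadi call a bandwidth optimal, and their theorem is proved.

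THEOREM 1. *In the normal model of* § 2, *with* $n>m$, *suppose that Conditions* 1–5 *are satisfied and* $m^{2p+2}/n\to\infty$. *The order of the bound* (9) *is minimised by a bandwidth* $h=Cm(nm)^{-1/(2p+3)}$, *for which*

$$
E(\bar\phi_{t,t-j}-\phi_{t,t-j})^2=O\{(nm)^{-(2p+2)/(2p+3)}\}
$$

*uniformly over* $1\leqslant j\leqslant m/2$ *and admissible* $t$. *If* $K$ *is continuous almost everywhere,* $C$ *may be any positive constant. Otherwise* $C$ *may be chosen in* $[1,2]$, *depending only on* $K$, $H$ *and the side of the window used in* § 3·3.

Normality was used only to obtain (5). The proof therefore applies unchanged to any other population whose raw errors are martingale differences with variances uniformly $O(n^{-1})$, which are the properties on which the original argument relies.

## 4. SHARPNESS OF THE THEOREM

### 4·1. *Optimality of the bandwidth*

Suppose that $M>0$ and that $K$ is continuous almost everywhere, so that (8) and (9) hold at admissible $t$ whenever $h\to\infty$ and $h/m\to0$. We show that (9) is then the exact order of the largest mean squared error over covariance matrices satisfying the conditions. Note that Conditions 4 and 5 with $l=1$ force $\lambda_0<\sigma_0^2$.

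First take $\Sigma=\sigma_0^2I$. There is no bias, and (4) gives $E(e_l^2)=1/(n-l)$. Constants are fitted exactly, so $\sum_lw_l=1$ and $\sum_lw_l^2\geqslant1/(2Lh+1)$. Hence

$$
E(\bar\phi_{t,t-j}-\phi_{t,t-j})^2=\sum_l\frac{w_l^2}{n-l}\geqslant\frac1{(2Lh+1)(n-t+Lh)},
\tag{10}
$$

which is at least a constant multiple of $(nh)^{-1}$.

Next let $\psi$ be a smooth function that vanishes outside $[-1,1]$, with $0\leqslant\psi\leqslant\psi(0)=c$ for some $c>0$ and $|\psi^{(p+1)}|\leqslant M$. Put $b=h/(16Am)$, take $D=\sigma_0^2I$ and

$$
f_{j,m}(x)=b^{p+1}\psi\{(x-t/m)/b\},
$$

and set the other subdiagonals of $T$ to zero. The operator norm of $T-I$ is at most $cb^{p+1}\to0$, so the conditions eventually hold. At most $2bm+1$ coefficients are nonzero, and (8) gives, for $h\geqslant8A$,

$$
|E(\bar\phi_{t,t-j})|\leqslant cb^{p+1}\{(2bm+1)A/h\}^{1/2}\leqslant cb^{p+1}/2.
$$

As $\phi_{t,t-j}=cb^{p+1}$, the squared bias is at least a constant multiple of $(h/m)^{2p+2}$. Thus, among these bandwidths, only those of order $H$ attain the rate of Theorem 1 over the whole class.

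### 4·2. *The provisos*

*The range of* $t$. Inequality (10) holds for every kernel, degree and time at which the fit is uniquely defined. If $t/n\to1$ and $h$ is of order $H$, its right-hand side multiplied by $nH$ tends to infinity. The rate $(nH)^{-1}$ of Theorem 1 therefore fails along every such sequence, even for independent measurements. An example permitted by the original wording is $n=m+1$ and $t=m$. A one-sided kernel also needs some restriction at the boundary: if $K$ is uniform on $(0,1]$ and $t=m$, every $K_l$ in (2) is zero.

*The constant* $C$. Let $K$ be uniform on a symmetric, closed, nowhere dense subset of $[-2,-1]\cup[1,2]$ with positive measure. The bandwidths for which $K(k/h)>0$ for some integer $k$ form a locally finite union of closed nowhere dense sets. Their complement is thus open and dense in $(0,\infty)$. The values of $H$ over pairs $n>m$ are also dense, as is seen by taking $n=\lceil m^{2p+2}/x^{2p+3}\rceil$ for any $x>0$ and letting $m\to\infty$. For each fixed $C$ there is therefore a sequence with $H\to\infty$ along which every $K_l$ vanishes. Under Condition 2 alone, $C$ must be allowed to vary.

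*The sampling model.* Conditions 1–5 do not suffice without some distributional assumption, such as the normality in § 2. Let all measurements be independent, with a common symmetric density, unit variance and $\mathrm{pr}(|y|\leqslant x)=1/\log(1/x)$ for small $x$. Then $\Sigma=I$, the conditions hold and (3) remains valid. However, for all small $x$,

$$
E(\|R\|^{-2})\geqslant E(\|Y_{l-j}\|^{-2})\geqslant(nx^2)^{-1}\{\log(1/x)\}^{-n},
$$

so that $E(\|R\|^{-2})=\infty$. Let $l$ be the last index with $w_l\neq0$. Conditioning on $X_l$ shows that the mean squared error is at least $w_l^2E(\|R\|^{-2})$, and so is infinite. Mourtada (2022) studies in general how such small-ball probabilities govern the expected risk of least squares.
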